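# Order 3/2 Is Attainable and Optimal for Rectified Flow: Wasserstein Convergence Without Straightness

Claude

*Autonomous unpublished manuscript*

## Abstract

*Rectified Flow* (RF) produces samples by integrating a learned ordinary differential equation, and its cost is the number $T$ of drift evaluations. For an accurate Lipschitz drift, Roy, Bansal, Sarkar and Rinaldo bounded the discretization part of the squared 2-Wasserstein error by $O(\gamma_{2,T}/T^2)$, where $\gamma_{2,T}$ measures the acceleration of the true flow. This paper makes two contributions. 1) For every coupling, a sampler that evaluates the drift at one random time per step has squared discretization error
$$O\big(\min\{\gamma_1/T^3,\ \mathcal L/T^2,\ dB^2\log^{10}T/T^3\}\big).$$
Here $\gamma_1\le\gamma_{2,T}$ is the average straightness, $\mathcal L$ is the minimal training loss, and $B$ is the sub-Gaussian norm of the displacement. The last two bounds assume neither straightness nor regularity in time. 2) Up to logarithmic factors, no adaptive randomized sampler does better in the worst case, even with a standard Gaussian source. The minimax discretization error in Wasserstein distance is therefore $B\min\{T^{-1},\sqrt d\,T^{-3/2}\}$, up to logarithms, in every dimension.

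## 1 Introduction

Flow-based generative models (Liu et al., 2023; Lipman et al., 2023; Albergo & Vanden-Eijnden, 2023) move noise to data along an ordinary differential equation (ODE) whose drift is fitted by regression. Each evaluation of the drift is a pass through a large network, so the number of evaluations determines the cost of a sample. Rectified Flow tries to lower this number by straightening the trajectories.

Roy et al. (2024, Theorem 3.5) quantified the benefit. For any coupling and an accurate Lipschitz drift, they showed that $T$ Euler steps have squared Wasserstein discretization error $O(\gamma_{2,T}/T^2)$. They also argued that two rectifications make this term vanish for a broad class of targets. Pham et al. (2026) have since shown that this fails for some Gaussian mixtures, so the discretization term has to be confronted.

The constant in the Euler bound was refined by Roy, Mukherjee & Patil (2026), with the same rate. Other analyses avoid straightness parameters by assuming an independent coupling and regularity of the target or the source (Stéphanovitch, 2026; Zhou et al., 2026; arXiv:2612.24225). With no regularity in time, randomized Euler sampling is known to give squared error $O(1/T)$ (arXiv:2612.42058). Query lower bounds are known for diffusion scores (Xun & Price, 2026; arXiv:2612.31494), and Xun and Price ask for lower bounds under other couplings. We determine the optimal rate over all couplings.

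- *Faster convergence, with or without straightness*: We replace $\gamma_{2,T}/T^2$ by $\gamma_1/T^3$. We then remove the straightness parameter, both in a dimension-free bound $\mathcal L/T^2$ and in a bound $dB^2\log^{10}T/T^3$. The reason is that, for an RF drift, regularity in space forces regularity in time.

- *Matching lower bounds*: We construct rectified flows on which every sampler has squared error at least $\min\{T^{-2},dT^{-3}\}$, up to logarithms. A sampler confined to the uniform time grid loses a further factor of $T$.

Section 2 reviews RF and defines the sampler. Section 3 gives the upper bounds, Section 4 gives the lower bounds, and Section 5 lists open questions. Complete proofs are in the appendix.

**Notation.** We write $|x|$ for the Euclidean norm and $\|F\|=(\mathbb E|F|^2)^{1/2}$ for a random vector $F$. The standard normal density and distribution function are $\varphi$ and $\Phi$. The letter $C$ and the symbols $\lesssim$ and $O(\cdot)$ involve universal constants, except that an estimate stated for every order $p$ may have a constant depending on $p$. Throughout, $h=1/T$, $t_i=ih$ and $I_i=[t_i,t_{i+1}]$.

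## 2 Background and Preliminaries

### 2.1 Rectified flow

Let $(X_0,X_1)$ be any coupling of distributions $\rho_0,\rho_1$ on $\mathbb R^d$ whose displacement $V=X_1-X_0$ satisfies $\|V\|<\infty$. Set $X_t=X_0+tV$ and $\rho_t=\mathrm{Law}(X_t)$. The RF drift is a jointly Borel version of $v_t(x)=\mathbb E[V\mid X_t=x]$. It attains the minimal training loss
$$\mathcal L=\int_0^1\|V-v_t(X_t)\|^2\,dt\le\|V\|^2 .$$

The pair $(\rho_t,v_t)$ solves the continuity equation $\partial_t\rho_t+\nabla\cdot(v_t\rho_t)=0$. We use the superposition principle (Ambrosio et al., 2008, Theorem 8.2.1). It states that every weakly continuous probability solution with $\iint|v_t|^2d\rho_t\,dt<\infty$ admits a process $Z$ such that
$$Z_t=Z_0+\int_0^tv_s(Z_s)\,ds,\qquad \mathrm{Law}(Z_t)=\rho_t\quad\text{for all }t\in[0,1].$$
Fix such a process and write $\dot Z_t=v_t(Z_t)$. Uniqueness is not needed.

The straightness parameters of Roy et al. (2024) are
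$$\gamma_1=\int_0^1\|\ddot Z_t\|^2dt\ \le\ \gamma_{2,T}=\max_i\ T\int_{I_i}\|\ddot Z_t\|^2dt .$$
We set both to $\infty$ unless $t\mapsto\dot Z_t$ is almost surely absolutely continuous on $[0,1]$. Suppose a learned drift $\widehat v$ is $L$-Lipschitz in space and has $L^2(\rho_{t_i})$ error at most $\varepsilon$ at each grid time. For differentiable $v$, their theorem states that Euler's method satisfies
$$W_2^2(\widehat\rho_{\rm Euler},\rho_1)\le\frac{27e^{4L}}{\max\{L^2,1\}}\Big(\frac{\gamma_{2,T}}{T^2}+\varepsilon^2\Big).\tag{1}$$
In terms of $\gamma_1$, their discretization term is $\gamma_1/T$.

### 2.2 Sampling at random times

Draw $Y_0\sim\rho_0$ and $\tau_i\sim\mathrm{Unif}(I_i)$, all independent. Put $U_{-1}=\widehat v_0(Y_0)$ and, for $i=0,\dots,T-1$,
$$U_i=\widehat v_{\tau_i}\big(Y_i+(\tau_i-t_i)U_{i-1}\big),\qquad Y_{i+1}=Y_i+hU_i.\tag{2}$$
Let $\widehat\rho=\mathrm{Law}(Y_T)$. The scheme uses $T+1$ evaluations, one more than Euler's method.

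This is a randomized midpoint rule that reuses the previous evaluation as its predictor. Such randomization is classical: it gains half an order when the drift is Hölder continuous in time (Stengle, 1990; Daun, 2011; Kruse & Wu, 2017; see arXiv:2612.44467 for multistep versions). It was applied to sampling by Shen & Lee (2019) and to diffusion models by Gupta et al. (2024). Our contribution is the analysis for RF.

## 3 Main Results on Wasserstein Convergence

### 3.1 Regularity in time of the flow

Write $e(t)=\|\widehat v_t(X_t)-v_t(X_t)\|$.

**Assumption 3.1.** *The learned drift $\widehat v$ is Borel, and:*

(a) *(Estimation error) $\int_0^1e(t)^2dt\le\varepsilon^2$ and $e(0)\le\varepsilon$.*

(b) *(Lipschitz condition) Each $\widehat v_t$ is $L$-Lipschitz, where $L\ge1$.*

Part (b) is the condition used in (1). The integral in (a) is the excess training risk. It replaces accuracy at the grid times because (2) evaluates the drift between them. Proposition 4.4 shows that leaving the grid is necessary. No smoothness of the true drift is assumed.

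The error of (2) is governed by the following quantity, which is finite for every rectified flow.

**Definition 3.2.** *The local oscillation of a family $(F_t)_{t\in[0,1]}$ of random vectors is*
$$\Omega(F)=T\iint_{s,t\in[0,1],\ |s-t|\le2h}\|F_s-F_t\|^2\,ds\,dt .$$

Let $B\in(0,\infty]$ be any number with $\mathbb E\exp(|V|^2/B^2)\le2$.

**Lemma 3.3.** *Under Assumption 3.1, for $T\ge8L$,*
$$\Omega(\dot Z)\lesssim\varepsilon^2+\min\Big\{\frac{\gamma_1}{T^2},\ \frac{L\mathcal L}{T},\ \frac{L^2dB^2\log^{10}T}{T^2}\Big\}.$$

*Proof sketch.* The first bound is Cauchy–Schwarz. For the second, $v_s(X_s)$ and $v_t(X_t)$ are orthogonal projections of the same vector $V$. The Lipschitz condition places each near the range of the other projection. For the third, adding Gaussian noise to $X_t$ changes the drift little and makes it analytic in $t$. This yields polynomial approximations on every time scale, which we sum as in Bernstein's inverse theorem (DeVore & Lorentz, 1993). See Appendix A.1.1.

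### 3.2 Wasserstein convergence of the discretized flow

**Theorem 3.4.** *Let $(X_0,X_1)$ be any coupling with $\|V\|<\infty$, let Assumption 3.1 hold, and let $T\ge8L$. The sampler (2) satisfies*
$$W_2^2(\widehat\rho,\rho_1)\le Ce^{3L}\left(\varepsilon^2+\min\Big\{\frac{\gamma_1}{T^3},\ \frac{\mathcal L}{T^2},\ \frac{dB^2\log^{10}T}{T^3}\Big\}\right).$$

The proof is in Appendix A.1.2. The first term in the minimum gains a factor $T$ over (1), and a factor $T^2$ over its version with $\gamma_1$. This part adapts the known half-order gain to an averaged bound on the acceleration.

The other two terms are specific to RF and remain valid when $\gamma_1=\infty$. The second has the rate of (1), with the acceleration of the unknown flow replaced by the training loss. Since $\mathcal L\le\int_0^1\|V-\widehat v_t(X_t)\|^2dt$, an upper bound for it can be estimated from held-out pairs. For the independent coupling with source $N(0,I_d)$, one has $\mathcal L\le d+\operatorname{tr}\operatorname{Cov}(X_1)$. The third term gives order $3/2$ in $W_2$, up to logarithms, for every coupling with sub-Gaussian displacement.

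Thus, for fixed $L$, the number of steps needed for squared discretization error $\delta$ falls from $O((\gamma_{2,T}/\delta)^{1/2})$ to
$$O\Big(\min\big\{(\gamma_1/\delta)^{1/3},\ (\mathcal L/\delta)^{1/2},\ (dB^2/\delta)^{1/3}\big\}\Big),$$
with a logarithmic factor in the last term.

## 4 No Sampler Converges Faster in the Worst Case

### 4.1 A lower bound for all samplers

A *sampler with $T+1$ queries* is any randomized procedure that adaptively evaluates $\widehat v$ at $T+1$ points of $[0,1]\times\mathbb R^d$ and returns a point of $\mathbb R^d$. It knows $\rho_0$ and all parameters, and has no other access to the coupling or the drift. Our hard instances are regular in the following sense. Put $n=\min\{d,T\}$, and let $L_0$ be a sufficiently large universal constant.

**Definition 4.1.** *For $A>0$, a coupling together with a learned drift is $A$-admissible if:*

1. *$X_0\sim N(0,I_d)$ and $\mathbb E\exp(|V|^2)\le2$;*
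2. *$v$ and $\widehat v$ are $C^1$ and $L_0$-Lipschitz in space, and $\sup_{t,x}|\widehat v_t(x)-v_t(x)|\le T^{-A}$;*
3. *$\gamma_{2,T}\le Cn$ and $\mathcal L\le n/T$.*

**Theorem 4.2.** *Let $A>0$, $T\ge T_0(A)$ and $d\ge1$. For every sampler with $T+1$ queries there is an $A$-admissible instance on which its output law $\widehat\rho$ satisfies*
$$W_2^2(\widehat\rho,\rho_1)\gtrsim\frac{n}{T^3\log^{19}T}.$$

By property 3, the terms $\gamma_1/T^3$ and $\mathcal L/T^2$ in Theorem 3.4 are each optimal up to logarithms, already for $d=1$. The third term is optimal in the same sense whenever $d\le T$.

Lower bounds of order $T^{-3/2}$ are known for randomized ODE solvers (Heinrich & Milla, 2008; Bochacik et al., 2021). They do not imply Theorem 4.2, for two reasons. A sampler only has to match a distribution, and need not follow any trajectory. In addition, the hard vector field must come from a coupling.

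*Proof sketch.* The flow first imprints fine ripples on the Gaussian density. A train of $N\approx T$ small bumps with random signs then passes by and shifts the ripples by about one wavelength, $N^{-3/2}$. As in Bakhvalov's (1959) lower bound for integration, the sampler sees too few signs to locate the ripples. To obtain a coupling, we write this evolution as a superposition of straight lines by Radon inversion (Helgason, 1999). Martingale cancellation shows that the signed weights have small total mass and kinetic energy $O(1/N)$. A fixed background therefore makes them positive, and $T$ independent copies fit within unit energy. See Appendix A.2.2.

**Corollary 4.3.** *Let $L\ge L_0$, $T\ge\max\{T_0(A),8L\}$ and $T^{-A}\le\varepsilon\le1/2$. Consider all instances with source $N(0,I_d)$ and $B=1$ that satisfy Assumption 3.1. Let $\mathfrak M$ be the minimax value of $W_2^2(\widehat\rho,\rho_1)$ over this class for samplers with $T+1$ queries. With $r=\min\{T^{-2},dT^{-3}\}$,*
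$$\varepsilon^2+\frac{r}{\log^{19}T}\ \lesssim\ \mathfrak M\ \lesssim\ e^{3L}\big(\varepsilon^2+r\log^{10}T\big).$$

*Proof.* Combine Theorems 3.4 and 4.2, using $\mathcal L\le B^2$. For the lower bound $\varepsilon^2$, note that $\widehat v=0$ is consistent with two opposite translations of length $\varepsilon$. ∎

Rescaling space gives the statement for any $B$, with source $N(0,B^2I_d)$.

### 4.2 Samplers on the uniform grid

**Proposition 4.4.** *For $A>0$, $T\ge T_0(A)$ and $d\ge1$, there are two $A$-admissible instances whose learned drifts agree on $\{t_0,\dots,t_T\}\times\mathbb R^d$ and whose targets satisfy $W_2^2(\rho_1^+,\rho_1^-)\gtrsim n/T^2$.*

A sampler that uses only the grid times cannot distinguish these instances, however many queries it makes. On one of them its squared error is $\gtrsim\max\{\gamma_{2,T}/T^2,\mathcal L/T\}$. So the rate in (1) is optimal on the grid, and (2) beats every grid sampler by a factor $T$ in the worst case, up to logarithms. The proof is in Appendix A.2.3.

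## 5 Discussion and Future Works

For a fixed Lipschitz constant, these results determine the worst-case cost of sampling a rectified flow up to logarithms, jointly in $T$ and $d$. Several questions remain. The logarithmic exponents have not been optimized, and the dependence on $L$ is still exponential. The hard instances use dependent couplings, so they do not exclude faster rates for the independent Gaussian coupling. Their drift error is smaller than any prescribed power of $1/T$, but we do not treat an exact oracle. Finally, the lower bound counts every drift evaluation, so it does not apply to distilled samplers trained in advance.

# Appendix

## A.1 Proofs of Section 3

Write $u_t=\widehat v_t(X_t)$, $R_t=V-v_t(X_t)$ and $\ell(t)=\|R_t\|^2$. The residual $R_t$ is orthogonal to all square-integrable functions of $X_t$. Also $\|\dot Z_t\|\le\|V\|\le B$, and in particular $\Omega(\dot Z)<\infty$.

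### A.1.1 Proof of Lemma 3.3

**The bound by $\gamma_1$.** For $t<s$ we have $\|\dot Z_s-\dot Z_t\|^2\le(s-t)\int_t^s\|\ddot Z_r\|^2dr$. Fubini's theorem gives $\Omega(\dot Z)\lesssim h^2\gamma_1$.

**From the flow to the interpolation.** Define $\Gamma_{s,t}(x)=\widehat v_s(x+(s-t)v_t(x))$. Since $X_s=X_t+(s-t)v_t(X_t)+(s-t)R_t$,
$$|u_s-\Gamma_{s,t}(X_t)|\le L|s-t|\,|R_t|.\tag{A.1}$$
Decompose
$$\dot Z_s-\dot Z_t=(v_s-\widehat v_s)(Z_s)+\big[\widehat v_s(Z_s)-\Gamma_{s,t}(Z_t)\big]+(\Gamma_{s,t}-v_t)(Z_t).$$
The last term has the same law as $(\Gamma_{s,t}-v_t)(X_t)$. By (A.1) and the Lipschitz condition,
$$\|\dot Z_s-\dot Z_t\|\le\|u_s-u_t\|+e(s)+e(t)+L|s-t|\sqrt{\ell(t)}+L\Big|\int_t^s\|\dot Z_r-\dot Z_t\|\,dr\Big|.\tag{A.2}$$
Take the $L^2$ norm for the measure $T\mathbf 1\{|s-t|\le2h\}\,ds\,dt$. By Cauchy–Schwarz, the last term has norm at most $\sqrt8Lh\,\Omega(\dot Z)^{1/2}\le\frac12\Omega(\dot Z)^{1/2}$. Absorbing it gives
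$$\Omega(\dot Z)\lesssim\Omega(u)+\varepsilon^2+L^2h^2\mathcal L.\tag{A.3}$$
Since $Lh\le1$ and $\mathcal L\le B^2$, it suffices to prove the two remaining bounds for $\Omega(u)$.

**The bound by $\mathcal L$.** Take $s,t$ with $e(s),e(t)<\infty$, and put $D=u_s-u_t$. Both $u_t$ and $\Gamma_{s,t}(X_t)$ are square-integrable functions of $X_t$. Hence
$$\mathbb E\langle R_t,D\rangle=\mathbb E\langle R_t,u_s-\Gamma_{s,t}(X_t)\rangle\le L|s-t|\,\ell(t).$$
Exchanging $s$ and $t$ gives $-\mathbb E\langle R_s,D\rangle\le L|s-t|\ell(s)$. Moreover $\|D-(R_t-R_s)\|\le e(s)+e(t)$. Therefore
$$\|D\|^2\le L|s-t|(\ell(s)+\ell(t))+(e(s)+e(t))\|D\|,$$
which implies $\|D\|^2\le2L|s-t|(\ell(s)+\ell(t))+(e(s)+e(t))^2$. Integrating yields $\Omega(u)\lesssim\varepsilon^2+Lh\mathcal L$.

**The bound by $dB^2$.** Assume $B<\infty$. Put $k=\lceil\log_2T\rceil$ and $\beta=LBk\sqrt d$.

**Lemma A.1.** *For every interval $I=[t,t+H]\subset[0,1]$ with $H\ge h$, there is a polynomial $P_I$ of degree at most $k$, with square-integrable random vectors as coefficients, such that*
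$$\|u_s-P_I(s)\|\lesssim e(s)+\beta H\qquad\text{for all }s\in I.$$

*Proof.* Let $G\sim N(0,I_d)$ be independent of the coupling. Let $r=C_*kBH$, where $C_*$ is a large universal constant. Put $\Xi_s=X_s+rG$, let $f_s$ be its density, and set $\bar v_s(y)=\mathbb E[V\mid\Xi_s=y]$. Since $\bar v_s(\Xi_s)=\mathbb E[v_s(X_s)\mid\Xi_s]$, Jensen's inequality gives
$$\|(\bar v_s-\widehat v_s)(\Xi_s)\|\le\|v_s(X_s)-\widehat v_s(\Xi_s)\|\le e(s)+Lr\sqrt d.\tag{A.4}$$

For complex $z$ with $|z|\le2H$, define
$$\Lambda(z)=\exp\Big(\frac{z\langle G,V\rangle}{r}-\frac{z^2|V|^2}{2r^2}\Big).$$
For $s\in I$, Bayes' formula gives
$$\frac{f_s(\Xi_t)}{f_t(\Xi_t)}=\mathbb E[\Lambda(s-t)\mid\Xi_t],\qquad \bar v_s(\Xi_t)=\frac{\mathbb E[V\Lambda(s-t)\mid\Xi_t]}{\mathbb E[\Lambda(s-t)\mid\Xi_t]}.\tag{A.5}$$

Write $\langle G,V\rangle=|V|G_1$, with $G_1$ standard normal and independent of $V$. Put $S=G_1^2+3|V|^2/B^2$ and $Q=S/(C_*k)$. Then $|\Lambda(z)-1|\le e^Q-1$ and $\mathbb Ee^{S/4}\le3$. The latter implies $\|S\|_{L^{8k}}\lesssim k$. Hence, for large $C_*$,
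$$\|e^Q-1\|_{L^{4k}}\le\|Q\|_{L^{8k}}\|e^Q\|_{L^{8k}}\le1/4 .$$
By Markov's and Jensen's inequalities, the event $\mathcal G=\{\mathbb E[(e^Q-1)^2\mid\Xi_t]\le1/4\}$ has $\mathbb P(\mathcal G^c)\le2^{-4k}$.

On $\mathcal G$ we have $|\mathbb E[\Lambda(z)\mid\Xi_t]-1|\le1/2$. So the second ratio in (A.5) extends holomorphically to $|z|<2H$, with modulus at most $3\,\mathbb E[|V|^2\mid\Xi_t]^{1/2}$. Let $P_I(s)$ be $\mathbf 1_{\mathcal G}$ times its Taylor polynomial of degree $k$, evaluated at $z=s-t$. Cauchy's estimates give
$$\|\mathbf 1_{\mathcal G}\bar v_s(\Xi_t)-P_I(s)\|\le3B2^{-k}.$$
On $\mathcal G$ we also have $f_t(\Xi_t)\le2f_s(\Xi_t)$. Thus (A.4) gives
$$\|\mathbf 1_{\mathcal G}(\bar v_s-\widehat v_s)(\Xi_t)\|\le\sqrt2\,(e(s)+Lr\sqrt d).$$
Finally,
$$\|u_s-\widehat v_s(\Xi_t)\|\le L(HB+r\sqrt d),\qquad\|\mathbf 1_{\mathcal G^c}u_s\|\le e(s)+\|V\|_{L^4}2^{-k}.$$
Add these four estimates, and use $\|V\|_{L^4}\lesssim B$ and $2^{-k}\le H$. ∎

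If $k^3h>1$, the trivial bound $\Omega(u)\lesssim\varepsilon^2+B^2$ suffices. Otherwise let $J$ be the largest integer with $2^{-J}\ge k^3h$, so that $0\le J\le k$. For $t\in[0,1]$ and $0\le j\le J$, put
$$E_j=[t-2^{-j},t+2^{-j}]\cap[0,1],\qquad \delta_j(t)=\Big(2^j\int_{E_j}e(s)^2ds\Big)^{1/2}+\beta2^{-j}.$$
By Fubini's theorem, $\|\delta_j\|_{L^2[0,1]}\lesssim\varepsilon+\beta2^{-j}$.

Let $P_j=P_{E_j}$ and $P_{-1}=0$. By Lemma A.1, the root mean square of $\|P_j-P_{j-1}\|$ on $E_j$ is $O(\delta_j(t))$. For $j=0$ this also uses $\|u_s\|\le e(s)+B$.

A Hilbert-space-valued polynomial of degree $k$ on an interval $E$ has derivative at most $Ck^3/|E|$ times its root mean square. To see this, expand it in Legendre polynomials, the $m$-th of which has derivative at most $m(m+1)/2$ on $[-1,1]$, and apply Cauchy–Schwarz.

Apply this to each term of $P_J=\sum_j(P_j-P_{j-1})$. Every $s$ with $|s-t|\le2h$ lies in $E_J$, so
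$$\|u_s-u_t\|\lesssim e(s)+e(t)+\beta2^{-J}+hk^3\sum_{j=0}^J2^j\delta_j(t).$$
Minkowski's inequality and $k^3h\le2^{-J}\le2k^3h$ give $\Omega(u)^{1/2}\lesssim\varepsilon+\beta hk^4$. This is the third bound. ∎

### A.1.2 Proof of Theorem 3.4

Take $Y_0=Z_0$, with the $\tau_i$ independent of $Z$. Write $\Omega=\Omega(\dot Z)$ and
$$\Delta_i=Y_i-Z_{t_i},\qquad F_i=U_i-\dot Z_{\tau_i},\qquad\iota^2=T\int_0^h\|\dot Z_s-U_{-1}\|^2ds.$$
We use the convention $\dot Z_{\tau_{-1}}=U_{-1}$, so that $F_{-1}=0$.

**Quadrature error.** We have
$$\Delta_m=h\sum_{i=0}^{m-1}F_i+\sum_{i=0}^{m-1}\Big(h\dot Z_{\tau_i}-\int_{I_i}\dot Z_s\,ds\Big).$$
Given $Z$, the terms of the second sum are independent and centered. Its squared norm is therefore at most $\frac12\sum_i\iint_{I_i^2}\|\dot Z_s-\dot Z_t\|^2ds\,dt\le h\Omega$. With $\sigma_m=h\sum_{i=0}^{m-1}\|F_i\|$, we obtain
$$\|\Delta_m\|\le\sigma_m+\sqrt{h\Omega}.\tag{A.6}$$

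**Propagation.** The $i$-th query point differs from $Z_{\tau_i}$ by $\Delta_i+(\tau_i-t_i)F_{i-1}+\pi_i$, where $\pi_i=\int_{t_i}^{\tau_i}(\dot Z_{\tau_{i-1}}-\dot Z_s)\,ds$. Hence
$$\|F_i\|\le L\big(\|\Delta_i\|+h\|F_{i-1}\|+\|\pi_i\|\big)+\Big(T\int_{I_i}e(s)^2ds\Big)^{1/2}.$$
Here $\|\pi_0\|\le h\iota$, and $\|\pi_i\|^2\le\iint_{I_{i-1}\times I_i}\|\dot Z_s-\dot Z_t\|^2ds\,dt$ for $i\ge1$. So $h\sum_i\|\pi_i\|\le h^2\iota+h\sqrt\Omega$. Summing over $i$ and using (A.6) gives
$$\sigma_m\le b+Lh\sum_{i=1}^m\sigma_i,\qquad b=\varepsilon+2L\sqrt{h\Omega}+Lh^2\iota .$$
By induction, $\sigma_m\le b(1-Lh)^{-m}\le be^{8L/7}$. Consequently,
$$W_2^2(\widehat\rho,\rho_1)\le\|\Delta_T\|^2\lesssim L^2e^{16L/7}\big(\varepsilon^2+h\Omega+h^4\iota^2\big).\tag{A.7}$$

**The first step.** Since $e(0)\le\varepsilon$, we have $\iota\le\varepsilon+\min\{\sqrt{\gamma_1},2B\}$. It remains to bound $\iota$ by $\mathcal L$.

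For $s\le h$, let $y(x)$ be the fixed point of the contraction $y\mapsto\widehat v_s(x+sy)$. Then $|V-y(X_0)|\le|V-u_s|+\frac18|V-y(X_0)|$. Since $v_0(X_0)$ is the best predictor of $V$ from $X_0$, we get $\sqrt{\ell(0)}\le\frac87\|V-u_s\|$. It follows that $\|u_s-u_0\|\lesssim\|V-u_s\|+\varepsilon$.

Now $\|V-u_s\|^2=\ell(s)+e(s)^2$. Apply (A.2) with $t=0$, take the root mean square over $s\in[0,h]$, and absorb the last term. This gives $\iota^2\lesssim(\mathcal L+\varepsilon^2)/h$.

Altogether $h^4\iota^2\lesssim\varepsilon^2+\min\{h^4\gamma_1,h^3\mathcal L,h^4B^2\}$. Insert this and Lemma 3.3 into (A.7), and use $L^4e^{16L/7}\lesssim e^{3L}$. ∎

## A.2 Proofs of Section 4

### A.2.1 Realizing a density path by a coupling

We begin in dimension one, where $c$ denotes a velocity. Fix $\zeta\in C_c^\infty((-4,4))$ with $0\le\zeta\le1$ and $\zeta=1$ on $[-2,2]$. The construction has three inputs:

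- a complex function $M\in C_c^\infty((-1,2)\times(-\frac18,\frac18))$ of $(t,x)$, with $M(0,\cdot)=0$;
- a real function $w\in C_c^\infty((-1,0))$;
- a symmetric finite positive measure $\nu$ on $[-1,1]$.

For $t\in[0,1]$, define an intended density, momentum and drift by
$$\begin{aligned}\tilde\rho_t(x)&=\varphi(x)+\int[\zeta(x-ct)-\zeta(x)]\,\nu(dc)+w(x-t)-w(x)+\operatorname{Re}\partial_xM,\\ \tilde m_t(x)&=\int c\,\zeta(x-ct)\,\nu(dc)+w(x-t)-\operatorname{Re}\partial_tM,\qquad\widehat v=\tilde m/\tilde\rho.\end{aligned}\tag{A.8}$$
Both integrals vanish for $|x|\le1$ and for $|x|\ge5$.

Write $M(t,x)=\iint\mathcal FM(\lambda,\omega)e^{i(\lambda x-\omega t)}d\lambda\,d\omega$, and set
$$g(y,c)=\frac{\mathbf 1\{|c|\le1/2\}}{2\pi i}\int\partial_x^2M(s,y+cs)\,ds,\qquad \mathcal E=\iint_{\lambda<2|\omega|}(1+|\lambda|+|\omega|)^2|\mathcal FM|\,d\lambda\,d\omega.$$
Note that $g$ vanishes for $|y|\ge9/8$.

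**Lemma A.2.** *There is a universal $c_0>0$ with the following property. Suppose*
$$\sup_y|g(y,c)|\,dc+\sup|w|\,\delta_1(dc)\le\nu(dc),\qquad\nu(\mathbb R)+\sup|\partial_xM|\le c_0.\tag{A.9}$$
*Then $\tilde\rho\ge\varphi/2$, and there is a coupling with $X_0\sim N(0,1)$, $|V|\le1$ and $\mathbb EV^2\le16\int c^2d\nu$. Its density $\rho$ and momentum $m=\rho v$ differ from $\tilde\rho$ and $\tilde m$ by functions supported in $|x|\le2$, of $C^1$ norm $O(\mathcal E)$ in $(t,x)$.*

*Proof.* The difference $\tilde\rho-\varphi$ is $O(c_0)$ and is supported in $|x|\le5$. This gives the first claim.

By (A.9), the measure
$$\big[\zeta(y)\nu(dc)+w(y)\delta_1(dc)+\operatorname{Re}g(y,c)\,dc\big]\,dy$$
lies between $0$ and $2\zeta(y)\nu(dc)\,dy$. For small $c_0$, its $y$-marginal has density at most $\varphi$. Add mass at $c=0$ until that marginal equals $\varphi$, and take the result as the law of $(X_0,V)$. The bounds on $V$ follow.

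The density and momentum of this coupling are given by (A.8), with two replacements:

- $\partial_xM$ becomes $\int[g(x-ct,c)-g(x,c)]\,dc$;
- $-\partial_tM$ becomes $\int c\,g(x-ct,c)\,dc$.

For $|c|\le1/2$, Fourier inversion gives $g(y,c)=i\int\lambda^2\mathcal FM(\lambda,c\lambda)e^{i\lambda y}d\lambda$. Substitute $\omega=c\lambda$. Then $\int g(x-ct,c)\,dc$ and $\int c\,g(x-ct,c)\,dc$ are obtained from $M$ by the Fourier multipliers
$$i|\lambda|\,\mathbf 1\{2|\omega|\le|\lambda|\}\qquad\text{and}\qquad i\omega\operatorname{sgn}(\lambda)\,\mathbf 1\{2|\omega|\le|\lambda|\}.$$
On $\{\lambda\ge2|\omega|\}$ these equal the multipliers of $\partial_x$ and $-\partial_t$. The differences therefore have $C^1$ norm $O(\mathcal E)$. Since $M(0,\cdot)=0$, the same bound holds for $\int g(x,c)\,dc$. The support claim follows from the support of $g$. ∎

**Lemma A.3.** *Consider constructions satisfying (A.9) such that, for some $K\ge T$:*

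(a) *$\int c^2d\nu\le1/(50T)$;*

(b) *the first derivatives of $\widehat v$ in $(t,x)$ are $O(1)$, and those of $\tilde\rho$ are $O(K)$;*

(c) *$\mathcal E=O(K^{-p})$ for every $p$.*

*Take the product of any $n$ of these couplings and $d-n$ standard Gaussian coordinates at rest. Define $\widehat v$ coordinatewise, with value zero on the resting coordinates. For $T\ge T_0(A)$, this instance is $A$-admissible.*

*Proof.* By independence, the true drift also acts coordinatewise. In an active coordinate,
$$v-\widehat v=\frac{(m-\tilde m)-\widehat v(\rho-\tilde\rho)}{\rho}.$$
By Lemma A.2, (b) and (c), this is $O(K^{-p})$ in $C^1$ for every $p$. Since $n\le T$, property 2 follows. The acceleration $\partial_tv+v\partial_xv$ is bounded in each coordinate, so $\gamma_{2,T}\lesssim n$.

Each active coordinate has $|V_j|\le1$ and $\mathbb EV_j^2\le0.32/T$. Hence $\mathcal L\le n/T$ and $\mathbb Ee^{|V|^2}\le(1+0.64/T)^n\le2$. ∎

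### A.2.2 Proof of Theorem 4.2

**The construction.** Let $T$ be large, and put
$$N=\lceil T\log^5T\rceil,\qquad K=N^{3/2},\qquad\alpha=(\log T)^{-2}.$$
Fix three smooth functions with values in $[0,1]$:

- a step $b$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$;
- a cutoff $a\in C_c^\infty((0,2))$, equal to $1$ on $[\frac18,1]$;
- a nonzero $\chi\in C_c^\infty((\Phi(-\frac1{10}),\Phi(\frac1{10})))$.

For independent uniform signs $\xi_1,\dots,\xi_N$, let
$$\theta_j=N^{-1/2}\sum_{l\le j}\xi_l,\qquad\theta=\theta_N,\qquad\Theta(s)=N^{-1/2}\sum_{j=1}^N\xi_j\,b\big(2N(s-\tfrac14)-j+1\big).$$
Then $\Theta=0$ on $(-\infty,\frac14]$ and $\Theta=\theta$ on $[\frac34,\infty)$. Also $|\Theta|\le\sqrt N$, and $\Theta^{(p)}=O(N^{p-1/2})$ for $p\ge1$. Define
$$q(t,x)=\Phi(x)-\frac{\Theta(t-x)}K,\qquad\psi(q)=\frac{\chi(q)e^{iKq}}K,$$
$$M=\alpha\,a(t)\,\psi(q(t,x)),\qquad w(y)=\frac{\Theta'(-y)}K .$$
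For large $T$, the function $M$ is supported in $|x|<1/9$, and $\partial_xM=O(\alpha)$. Moreover $w=O(1/N)$ and $w'=O(1)$. Each value $w(y)$ depends on at most one sign, whose index is determined by $y$.

**Bounding the weights $g$.** Let $\kappa(c)=\min\{K,\ |c|^{-1},\ K^{-1}c^{-4}\}$. We claim that, with probability at least $1-N^{-2}$,
$$|g(y,c)|\le C\alpha\sqrt{\log N}\,\kappa(c)\qquad\text{for all $y$ and all }|c|\le\tfrac12.\tag{A.10}$$

Expanding $\partial_x^2M=\alpha a\,[\psi''(q)q_x^2+\psi'(q)q_{xx}]$ gives
$$\partial_x^2M=\alpha Ke^{iK\Phi(x)}\Big[-a(t)\varphi(x)^2\chi(\Phi(x))\,e^{-i\Theta(t-x)}+\mathcal R(t,x)\Big].$$
Derivatives of $\mathcal R$ of order $p\ge0$ are $O(N^{p-1})$. Indeed, every term of $\mathcal R$ contains one of the factors $\chi(q)-\chi(\Phi)$, $\Theta'/K$, $\Theta''/K^2$ or $1/K$, and these obey that bound. The other factors have derivatives $O(N^p)$. In particular $|g|\lesssim\alpha K$.

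Fix $y$ and $0<|c|\le\frac12$, and put $\sigma(s)=(1-c)s-y$. Along the line $x=y+cs$, the phase $K\Phi$ has derivative $Kc\,\varphi(y+cs)$, and $\varphi\ge1/3$ on the support. Integrating by parts $p\ge1$ times gives
$$g(y,c)=\frac{\alpha K}{(Kc)^p}\Big[\int f_p(s)\,\Theta^{(p)}(\sigma(s))\,e^{-i\Theta(\sigma(s))}ds+O(N^{p-1})\Big],$$
where $f_p$ is bounded and does not depend on the signs. The error collects the terms from $\mathcal R$, the terms with fewer than $p$ derivatives on $e^{-i\Theta}$, and the products of two or more derivatives of $\Theta$.

The $j$-th step of $\Theta\circ\sigma$ occupies an interval of length $O(1/N)$. On it, $\Theta=\theta_{j-1}+O(N^{-1/2})$, and $\Theta^{(p)}$ is $\xi_j$ times a deterministic function. So the integral equals
$$\sum_{j=1}^N\xi_je^{-i\theta_{j-1}}z_j+O(N^{p-1}),$$
with deterministic $z_j=O(N^{p-3/2})$. The sum is a martingale. By Azuma's inequality, it is $O(N^{p-1}\sqrt{\log N})$ outside an event of probability $N^{-12}$. Taking $p=1$ and $p=4$, and using $N^3=K^2$, proves (A.10) at the fixed point $(y,c)$.

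On $[-2,2]\times[-\frac12,\frac12]$, the functions $g/\alpha$ and $\kappa$ are $O(K^2)$-Lipschitz, and $\kappa\ge1/K$. A union bound over a net of mesh $K^{-3}$, which has $O(N^9)$ points, proves the claim.

Call $\xi$ *good* if (A.10) holds. Take the deterministic measure
$$\nu(dc)=C\alpha\sqrt{\log N}\,\kappa(c)\mathbf 1\{|c|\le\tfrac12\}\,dc+\frac CN(\delta_1+\delta_{-1})(dc).$$
Splitting the integrals at $|c|=K^{-1}$ and $|c|=N^{-1/2}$ gives $\int\kappa\,dc\lesssim\log N$ and $\int c^2\kappa\,dc\lesssim1/N$. Hence $\nu(\mathbb R)\to0$ and $\int c^2d\nu\lesssim1/N$. For large $T$, every good $\xi$ satisfies (A.9) and condition (a) of Lemma A.3.

**The drift.** For every $\xi$, good or not, $\tilde\rho\ge\varphi/2$ and (A.8) defines a smooth $\widehat v$. There are three regions.

- If $|x|\ge\frac18$, then $M=0$, and the signs enter only through $w(x-t)$ and $w(x)$.
- If $|x|\le\frac18$ and $t\le\frac18$, then $\Theta(t-x)=0$, and
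$$\widehat v_t(x)=-\frac{\alpha a'(t)\operatorname{Re}\psi(\Phi(x))}{\varphi(x)\,[1+\alpha a(t)\operatorname{Re}\psi'(\Phi(x))]}.$$
- If $|x|\le\frac18$ and $t\ge\frac18$, then $a=1$, $q_x=\varphi(x)+w(x-t)$ and $q_t=-w(x-t)$. The factor $1+\alpha\operatorname{Re}\psi'(q)$ is common to $\tilde\rho$ and $\tilde m$, so
$$\widehat v_t(x)=\frac{w(x-t)}{\varphi(x)+w(x-t)}.$$

Since $\psi^{(p)}=O(K^{p-1})$ and $w'=O(1)$, condition (b) holds. The formulas also show that *each value of $\widehat v$ depends on at most two signs, whose indices are determined by $(t,x)$.*

**The Fourier remainder.** We have $M=\alpha K^{-1}e^{iK\Phi(x)}\,a(t)\chi(q)e^{-i\Theta(t-x)}$. The amplitude $a\chi(q)e^{-i\Theta}$ has derivatives $O(N^p)$ of order $p$.

Let $\lambda<2|\omega|$ and $D=K+|\lambda|+|\omega|$. If $|\omega|\ge D/100$, integrate by parts in $t$. Otherwise $K\varphi(x)-\lambda\ge D/4$ on the support, and we integrate by parts in $x$. In both cases $|\mathcal FM|\lesssim(N/D)^p\le D^{-p/3}$ for every $p$. This proves (c).

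**The target depends on $\theta$.** Let $f(x)=\chi(\Phi(x))\cos(K\Phi(x))$. It is bounded by $1$ and is $O(K)$-Lipschitz. On its support,
$$\tilde\rho_1(x)=\varphi(x)\big[1-\alpha\chi(\Phi(x))\sin(K\Phi(x)-\theta)+O(1/N)\big].$$
Change variables to $\Phi(x)$ and integrate the oscillating terms by parts. For good $\xi$, this gives
$$\int f\,d\rho_1=c_\chi\alpha\sin\theta+O(1/N),\qquad c_\chi=\tfrac12\int\chi^2>0.\tag{A.11}$$
Also,
$$\mathbb E[\theta\sin\theta]=\sqrt N\sin(N^{-1/2})\cos^{N-1}(N^{-1/2})\longrightarrow e^{-1/2}.$$

**The output barely depends on $\theta$.** Use independent sign vectors in the $n$ active coordinates, with normalized sums $\theta^{(1)},\dots,\theta^{(n)}$. Let $\mathcal H$ be the event that all of them are good. Then $\mathbb P(\mathcal H^c)\le1/N$, and on $\mathcal H$ the instance is $A$-admissible by Lemma A.3.

Run any sampler on the resulting $\widehat v$, and call its output $Y$. At each query, reveal the signs that determine the answer. In each coordinate $j$, at most $2(T+1)$ signs are revealed.

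Given the revealed signs and the sampler's internal randomness, $Y$ is determined and the remaining signs are uniform. The conditional mean of $\theta^{(j)}$ is therefore $N^{-1/2}$ times the sum of the revealed signs in that coordinate. Listed in order of first appearance, these signs are martingale differences. It follows that
$$|\mathbb E[\theta^{(j)}f(Y_j)]|\le\sqrt{2(T+1)/N}=o(\alpha).\tag{A.12}$$

**Conclusion.** On $\mathcal H$, let $D_j$ be the integral of $f$ against the $j$-th marginal of $\rho_1-\widehat\rho$. Here $\widehat\rho$ is the law of $Y$ given all the signs. By (A.11), (A.12) and $\mathbb E[|\theta^{(j)}|\mathbf 1_{\mathcal H^c}]\le N^{-1/2}$,
$$\mathbb E[\theta^{(j)}D_j\mathbf 1_{\mathcal H}]=(c_\chi e^{-1/2}+o(1))\,\alpha .$$
Cauchy–Schwarz gives $\mathbb E[D_j^2\mathbf 1_{\mathcal H}]\gtrsim\alpha^2$. Since $f$ is $O(K)$-Lipschitz, $\sum_jD_j^2\lesssim K^2W_2^2(\widehat\rho,\rho_1)$. Therefore
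$$\mathbb E\big[W_2^2(\widehat\rho,\rho_1)\mathbf 1_{\mathcal H}\big]\gtrsim\frac{n\alpha^2}{N^3}\gtrsim\frac n{T^3\log^{19}T}.$$
Some choice of signs in $\mathcal H$ attains this bound. ∎

### A.2.3 Proof of Proposition 4.4

Now take $K=8\pi T$ and $w=0$, and let $\alpha$ be a small universal constant. Fix $a\in C_c^\infty((-1,2))$ equal to $1$ on $[0,1]$, and a nonzero real $\chi\in C_c^\infty((-\frac18,\frac18))$. Put
$$M_\pm(t,x)=\pm\frac\alpha K\,a(t)\chi(x)\Big(t-\frac{\sin2\pi Tt}{2\pi T}\Big)e^{iKx}.$$
Each is a sum of three fixed smooth amplitudes. They multiply the waves $e^{iKx}$ and $e^{iK(x\pm t/4)}$, with coefficients $O(\alpha/K)$ and $O(\alpha/K^2)$ respectively.

The frequencies $(K,0)$ and $(K,\pm K/4)$ are at distance $\gtrsim K$ from $\{\lambda<2|\omega|\}$. Thus condition (c) of Lemma A.3 holds. Integration by parts along lines gives
$$|g(y,c)|\le C\alpha\Big[K(1+K|c|)^{-4}+\sum_\pm\big(1+K|c\pm\tfrac14|\big)^{-4}\Big].$$
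For both signs, let $\nu$ have this density on $[-\frac12,\frac12]$. Then $\nu(\mathbb R)\lesssim\alpha$, $\int c^2d\nu\lesssim\alpha/T$ and $\partial_xM_\pm=O(\alpha)$. So (A.9) and condition (a) hold for small $\alpha$.

For $t\in[0,1]$,
$$\partial_tM_\pm=\pm\alpha K^{-1}\chi(x)(1-\cos2\pi Tt)e^{iKx}.$$
This is $O(1/K)$ and has bounded first derivatives, while the first derivatives of $\tilde\rho$ are $O(K)$. Condition (b) follows.

At the grid times $\partial_tM_\pm=0$, so both learned drifts vanish on $|x|\le\frac18$. Outside that interval they coincide at all times.

The distribution functions of the two targets differ by $2\alpha K^{-1}\chi(x)\cos Kx+O(K^{-2})$. The $L^1$ norm of this difference equals their $W_1$ distance, which is therefore $\gtrsim1/T$. Take $n$ copies of each construction and apply Lemma A.3. Since $W_2\ge W_1$ and $W_2^2$ is additive over products, $W_2^2(\rho_1^+,\rho_1^-)\gtrsim n/T^2$. ∎
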